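# Fine-tuning with Expert Dropout Provably Leaves a Bounded Number of Essential Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Many experts of a fine-tuned mixture-of-experts (MoE) layer can often be deleted at little cost in accuracy. The existing proof that fine-tuning has this effect assumes orthonormal tokens, two classes, and pre-trained routers that already select the relevant tokens. We prove a guarantee that needs none of these assumptions. The layer is fine-tuned by stochastic gradient descent, with each step applying the gradient and weight decay to a random subset of the $k$ experts. For every sequence of bounded data and every pre-trained initialization, after polylogarithmically many steps in $k$, all but an $\varepsilon$ fraction of the squared weight norm lies in a set of experts whose size **does not depend on $k$**. Keeping the experts of largest norm therefore preserves the output on every input, without retraining. The routers and both layers of each expert may be trained. We also bound the test error of the pruned model. The proof shows that dropout spreads the experts' norms apart, and that the loss can counteract this for only a constant number of experts per bit of feedback.

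## 1 Introduction

A sparse MoE layer replaces one feed-forward block by many, called experts, and uses routers to decide which tokens each expert processes (Shazeer et al., 2017; Riquelme et al., 2021). This makes large models cheaper to train, but every expert must still be stored at deployment. It is therefore common to fine-tune the model on a downstream task and then remove the experts that the task appears not to need (Chen et al., 2022; Koishekenov et al., 2023).

Chowdhury et al. (2024) asked which property of a fine-tuned layer identifies the essential experts, and gave the first provable answer: the change in the norm of an expert's router. Their analysis concerns a binary task whose tokens come from an orthonormal set in $\mathbb R^d$, with one token deciding the label. It allows $O(\sqrt d)$ experts and assumes that some pre-trained routers already select the deciding token. A few experts suffice there because the task has only two relevant features. On a general task, every expert may be slightly useful, and the fine-tuned function could be spread over all of them. This leaves a more basic question:

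> *Does fine-tuning make an MoE layer prunable on an arbitrary task, and can the experts worth keeping be read off the weights?*

We answer both parts positively for stochastic gradient descent (SGD) with weight decay and expert dropout, where a dropped expert is left untouched by the step. Our contributions are as follows.

**1. A pruning guarantee for arbitrary data.** Fine-tuning concentrates the squared norm of the layer on $M$ experts. The number $M$ depends only on the weight decay, the dropout rate, the number of classes, and the desired accuracy and confidence (Theorem 4.4). **It does not depend on the number of experts, their width, the token dimension, the data, or the pre-trained weights.** For the cross-entropy loss with a sampled gradient, the theorem does not even require training to succeed. It also covers the neurons of a two-layer ReLU network, and a conditional version holds inside deep networks. To our knowledge, this is the first distribution-free proof that an SGD iterate can be magnitude-pruned in one shot to a size independent of its width.

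**2. Generalization of the pruned model.** The pruned model has small test error whenever some convex combination of the normalized experts has a margin (Theorem 4.6). That combination may involve all $k$ experts.

**3. Which norm to use.** The valid score is the norm of the expert. With ReLU routers, the norm of the router works as well. With token-choice softmax routers, the change in router norm cannot be valid in general, because two functionally identical runs can produce opposite rankings (Section 5).

The constants are large. The results establish a mechanism and its independence of $k$, and do not predict pruning ratios for present models.

## 2 Related Works

**Pruning experts.** Chowdhury et al. (2026) extend the router-norm analysis to quantization, again with orthonormal tokens. Other recent work bounds the error caused by removing a given set of experts, or searches for a good set on calibration data (Li et al., 2026; Tseng et al., 2026; Yang et al., 2026). We ask why a small set with small error should exist after training. Our algorithm differs from that of Chowdhury et al. (2024), so our theorem does not formally contain theirs.

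**Compressing wide networks.** Maurey's sampling argument (Pisier, 1981), greedy selection (Ye et al., 2020) and moment matching (Wang et al., 2026) produce small networks by selecting and reweighting units. They do not show that the largest units suffice as they stand.

Barsbey et al. (2021) derive magnitude-prunability from the assumption that SGD has a heavy-tailed mean-field limit. The closest result to ours is by Wan et al. (2024), who remove that assumption by injecting noise of infinite variance. For smooth one-hidden-layer networks with a fixed output layer, and a step size that vanishes with the width, they show that any fixed *fraction* of the units suffices at large width. We keep a fixed *number* of units, use a fixed step size, and need only the bounded noise of dropout.

**Implicit sparsity of training.** Gradient noise can attract SGD to simpler subnetworks (Chen et al., 2023). Weight decay can align neurons (Xu et al., 2026), and width-independent neuron counts have been obtained at its stationary points (arXiv:2612.09583). Alignment permits merging, but does not by itself justify deleting small units, as the example in Section 5 shows.

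**Sources of the proof ideas.** Concentration under multiplicative noise is familiar from the random energy model (Derrida, 1981) and from wealth condensation (Bouchaud and Mézard, 2000). The difficulty here is that the experts are coupled through a loss that reacts to the noise. We handle this by a union bound over feedback sequences, as in description-length arguments for adaptive data analysis (Dwork et al., 2015). The resulting principle resembles data-rate theorems in control (Tatikonda and Mitter, 2004). The generalization proof uses the potential of Winnow (Littlestone, 1988; Amid and Warmuth, 2020).

## 3 Method

### 3.1 The Mixture-of-Experts Architecture

An input $x=(x^{(1)},\dots,x^{(n)})$ consists of $n$ tokens in $\mathbb R^d$, each of norm at most one. Its label is $y\in[C]$, with $C\ge2$. Norms are Euclidean or Frobenius, and logarithms are natural. The layer outputs the logits
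$$f(x)=\sum_{s=1}^k\phi_s(\theta_s;x)\in\mathbb R^C .$$
We treat four families of experts. The first is the main one.

**(A) Expert-choice routing, all weights trained.** Expert $s$ has weights $\theta_s=(W_1^{(s)},W_2^{(s)})$ and a router $w_s\in\mathbb R^d$, and
$$\phi_s(\theta_s;x)=\sum_{j=1}^nG_j^{(s)}\,W_2^{(s)}\,\mathrm{ReLU}\big(W_1^{(s)\top}x^{(j)}\big).\tag{1}$$
The routing values are $z_j^{(s)}=\langle w_s,x^{(j)}\rangle+\rho\,\zeta_j^{(s)}$. The $\zeta_j^{(s)}$ are fresh independent standard Gaussians, as in noisy gating (Shazeer et al., 2017). The gates $G_j^{(s)}$ are the softmax of the expert's $l$ largest routing values, and are zero on the other tokens (Zhou et al., 2022). This is the architecture analyzed by Chowdhury et al. (2024), with routing noise and a trainable output layer added.

**(B) Any frozen routing.** The experts are given by (1), with fixed gates $G_j^{(s)}(x)\ge0$ satisfying $\sum_jG_j^{(s)}\le1$. This covers token-choice routing with frozen routers and mean pooling. With $n=1$, unit gates and one neuron per expert, it is a two-layer ReLU network.

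**(C) ReLU routing** (Wang et al., 2025). Here $\theta_s=(w_s,W_2^{(s)})$ and
$$\phi_s=\frac1n\sum_j\mathrm{ReLU}(\langle w_s,x^{(j)}\rangle)\,W_2^{(s)}g_s(x^{(j)}),$$
where $g_s$ is any frozen feature map with $\|g_s\|\le1$.

**(D) Trained gains.** Here $\theta_s\in\mathbb R$ and $\phi_s=\frac12\theta_s^2\,g_s(x)$, where $g_s$ is any frozen gated expert with $\|g_s\|\le1$.

### 3.2 Fine-tuning and Expert Pruning

Step $t$ takes the weights from time $t$ to time $t+1$ using one example $(x_t,y_t)$. Each expert is dropped independently with probability $q$, much as layers are dropped in stochastic depth (Huang et al., 2016). Write $\xi_{s,t}=0$ if expert $s$ is dropped and $\xi_{s,t}=1$ otherwise. The training output is $f_t=\sum_s\xi_{s,t}\phi_s(\theta_s^{(t)};x_t)$.

The error vector is $e_t=\mathbf 1_{y_t}-\mathbf 1_{\hat y_t}$, where $\mathbf 1_c$ is the $c$-th basis vector. The class $\hat y_t$ depends on the loss.

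* **Hinge loss.** $\hat y_t$ maximizes $f_{t,c}+\mathbb 1[c\ne y_t]$ over $c$, with ties resolved in favor of $y_t$. Then $-e_t$ is a subgradient of the multiclass hinge loss.
* **Cross-entropy loss.** $\hat y_t$ is drawn from $\pi_t=\mathrm{softmax}(f_t)$. Then $-e_t$ is an unbiased estimate of the gradient.

Let $V_s=\nabla_{\theta_s}\langle e_t,\phi_s\rangle$ and, in family (A), $U_s=\nabla_{w_s}\langle e_t,\phi_s\rangle$. Each expert that was not dropped is updated by
$$\theta_s\leftarrow(1-\mu)(\theta_s+\eta V_s),\qquad w_s\leftarrow w_s+\eta_rU_s .\tag{2}$$
A dropped expert receives neither the gradient nor the decay. Families (B)–(D) have no separate router update, and for them we set $\eta_r=0$.

**Pruning.** After $T$ steps, keep the $M$ experts with the largest $\|\theta_s^{(T)}\|$, breaking ties by index. The outputs of the others are set to zero, and nothing else changes. We write $f^{(T)}$ for the full model without dropout, and $\hat f^{(T;M)}$ for the pruned model.

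## 4 Theoretical Guarantees of the Expert Pruning Method

### 4.1 Key Theoretical Findings

**(I) Dropout changes an expert's scale separately from what it learns.** Call step $t$ *quiet* if $e_t=0$. On a quiet step, dropout decides only whether an expert is multiplied by $1-\mu$. The expert update is homogeneous, so this factor persists if the later errors and gates are held fixed.

**(II) The loss can hold only a few experts in balance.** The experts interact only through $e_t$, which carries $\log_2C$ bits per step. For a fixed sequence of errors they are independent, and their norms are widely spread except with exponentially small probability. This probability is small enough for a union bound over all error sequences.

**(III) The reduction can be repeated.** One window of steps reduces $k$ candidate experts to polylogarithmically many. A shorter window then reduces these further. Repeating the argument removes all dependence on $k$.

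### 4.2 The Analysis Setup

**Data and pre-trained model.** The examples form an arbitrary sequence, independent of the algorithm's randomness. This includes independent sampling and repeated passes over a training set. Except in Theorem 4.6, we condition on the sequence. The initial weights are arbitrary.

**Hyperparameters.** We assume
$$0<2\eta^2\le\mu\le\tfrac18,\qquad 0<q\le\tfrac12,\qquad 0\le\eta_r\le\rho/\sqrt n .\tag{3}$$
In particular, frozen routers need no routing noise.

**Mass.** The *mass* of expert $s$ is $a_s^{(t)}=\|\theta_s^{(t)}\|^2$, and the total mass is $A_t=\sum_sa_s^{(t)}$. Put
$$\kappa=1+\log C,\qquad \bar A=\frac{9\kappa\eta}{\mu},\qquad t_0=\Big\lceil\frac2\mu\log\Big(1+\frac{\mu A_0}{\eta}\Big)\Big\rceil .$$
For fixed hyperparameters and pre-trained experts of bounded norm, $t_0=O(\log k)$.

### 4.3 Main Results on Expert Pruning

Three lemmas lead to the main theorem. The proofs are in the appendix.

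**Lemma 4.1 (The total mass stays bounded).** *For either loss, $\mathbb EA_t\le A_0+\bar A$ for all $t$, and $\mathbb EA_t\le\bar A$ for $t\ge t_0$.*

This alone says nothing about pruning, since the mass could be divided evenly among the experts. The next lemma supplies the quiet steps that make the division uneven.

**Lemma 4.2 (Quiet steps are frequent).** *Consider the cross-entropy loss, $\delta\in(0,1)$, and any $R\ge200C/(\mu\delta)$ consecutive steps starting at time $t_0$ or later. With probability at least $1-3\delta$, at least $R/(2C)$ of them are quiet.*

Lemma 4.2 holds even for labels unrelated to the inputs. Predicting much worse than chance uses up mass, and the mass is bounded.

**Lemma 4.3 (One round of concentration).** *Consider the $R$ steps from time $T_0$ to time $T_1=T_0+R$. Suppose that at each of them $(x_t,e_t)$ lies in a set of at most $Q$ values fixed in advance; in our model $Q=C$. Let $S$ be a set of at most $K$ experts, determined by the history up to $T_0$. For $\varepsilon,\delta\in(0,1)$ put*
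$$h=\log\frac{10^4}\varepsilon,\qquad\Lambda=\log(7K),\qquad N=\Big\lceil\frac{100\Lambda\lceil h/\mu\rceil^2}{q}\Big\rceil .$$
*Let $\tau=(8\Lambda R)^{-1/2}$ if $\eta_r>0$, and $\tau=\infty$ otherwise.*

*With probability at least $1-\delta$, the following holds. If at least $N$ of the $R$ steps are quiet, then there is $S'\subseteq S$, determined by the history up to $T_1$, with*
$$|S'|\le50\Big\lceil R\log Q+\log\frac4\delta+\frac2\tau\sum_{t=T_0}^{T_1-1}A_t\Big\rceil,\qquad\sum_{s\in S\setminus S'}a_s^{(T_1)}\le\varepsilon A_{T_1}.$$

The term $R\log Q$ measures the feedback that the experts receive. The last term counts the experts that are heavy enough to move their routers appreciably. The number of candidates $K$ enters only through its logarithm, which is what allows the lemma to be iterated.

To state the theorem, fix $\varepsilon,\delta\in(0,1)$ and an integer $L\ge3$ with
$$L\ \ge\ 10^4\,\frac{C}{q\mu^2\delta}\,\log^2\Big(\frac{10^5}\varepsilon\Big)\log L .\tag{4}$$
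The least such $L$ is $C/(q\mu^2\delta)$ up to a constant and logarithmic factors, none of which involves $k$. Set
$$M=\begin{cases}\lceil100L\log C\rceil&\text{if }\eta_r=0,\\ L^3&\text{otherwise,}\end{cases}\qquad D=\big\lceil2L^4+2\log^{16}(7k)\big\rceil .$$

**Theorem 4.4 (Pruning to a number of experts independent of $k$).** *Consider any of the families (A)–(D), any data sequence, any initial weights, and any $T\ge t_0+D$. For the cross-entropy loss, the following hold with probability at least $1-\delta$.*

*(i) The experts outside the $M$ of largest norm have total mass at most $\varepsilon A_T$.*

*(ii) For every input $x$ and every value of the routing noise,*
$$\big\|f^{(T)}(x)-\hat f^{(T;M)}(x)\big\|\le2\varepsilon\bar A/\delta .$$

*(iii) In family (C), keeping instead the $M$ experts of largest router norm changes the output by at most $4\sqrt\varepsilon\,\bar A/\delta$ on every input.*

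*For the hinge loss, with probability at least $1-\delta$, either (i)–(iii) hold or the following condition fails:*

**(F)** *For every integer $R\in[L,D]$, at least $R/(2C)$ of the last $R$ steps before time $T$ are quiet.*

Condition (F) asks that the hinge loss vanish on recent examples at half the rate of random guessing. It can be checked from the training log. The bound $M$ is polylogarithmic in $1/\varepsilon$, so a very small error is cheap. Since (ii) is uniform in $x$, it also holds under distribution shift.

The concentration argument does not depend on how the feedback is computed. It therefore extends to deep networks whose activations and backpropagated errors have finite precision.

**Corollary 4.5 (A layer inside a deep network).** *Place a layer of family (B) or (C), with one output per token, anywhere in a network whose other parameters are trained in any way. Suppose that at each step its input tokens and backpropagated errors are stored in $b\le L$ bits in total. Suppose each token has norm at most $1$, and each token's error has norm at most $\sqrt2$. Call a step quiet if all these errors vanish. For $T\ge D$, with probability at least $1-\delta$, either (F) fails or the $100Lb$ heaviest experts hold at least a $1-\varepsilon$ fraction of the layer's mass.*

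Theorem 4.4 compares the pruned model with the unpruned one. We next bound its test error directly. Suppose $a_{\min}=\min_sa_s^{(0)}>0$, and let
$$\psi_{s,t}=2\phi_s(\theta_s^{(t)};x_t)/a_s^{(t)}$$
be the normalized output of expert $s$. Fix a probability vector $\alpha\in\mathbb R^k$ and a margin $\gamma\in(0,1]$. Let $\nu$ be the probability, averaged over $t<T$, that coordinate $y_t$ of $\sum_s\alpha_s\psi_{s,t}$ fails to exceed every other coordinate by at least $\gamma$.

**Theorem 4.6 (Generalization of the pruned model).** *Let the examples be independent draws from any distribution, and use the cross-entropy loss. Take $\eta\le1/4$, $\mu=2\eta^2$, $q=\eta^2$, $\delta=\eta$ and $\varepsilon=\eta/(8\bar A)$. Let $T$ be even, with*
$$T\ge\max\Big\{2(t_0+D),\ \eta^{-2}\log\frac{A_0+\bar A}{a_{\min}}\Big\},$$
*and draw $t$ uniformly from $\{T/2,\dots,T-1\}$. Then, for every $\alpha$ and $\gamma$, the expected test error of $\hat f^{(t;M)}$ is at most*
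$$(66\kappa\eta+24\nu)/\gamma .$$
*Ties count as errors, and any routing noise is also used at test time.*

In families (A)–(C), $\nu$ refers to the experts as they are being trained. In family (D), $\psi_{s,t}=g_s(x_t)$, so $\nu$ depends only on the task and the pre-trained model. In that case, if some mixture of the pre-trained experts has margin $\gamma$, then $\mathrm{poly}(C,1/\gamma,1/\epsilon')$ experts and polylogarithmically many samples in $k$ give test error $\epsilon'$. Here we take the initial masses to be polynomially bounded in $k$ from above and below.

The results so far use the fact that a dropped expert is not decayed. In family (D) this is unnecessary.

**Theorem 4.7 (Decay applied to all experts).** *In family (D), suppose dropped experts are also multiplied by $1-\mu$. Let $L$ satisfy (4) with its right side multiplied by $1/\mu$, and let $T\ge t_0+D$. For either loss, and without condition (F), with probability at least $1-\delta$,*
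$$\sup_x\big\|f^{(T)}(x)-\hat f^{(T;M)}(x)\big\|\le9\varepsilon\bar A/\delta .$$

## 5 Limits of the Guarantees

**Weight decay without dropout is not enough.** Take family (D) with $C=2$ and $q=0$, and let the input determine the label. Let the first $k/2$ experts have $g_s=\mathbf 1_1$ on class 1 and $g_s=0$ on class 2. Let the others have $g_s=\mathbf 1_2$ on class 2 and $g_s=0$ on class 1. Start from $\theta_s=1$. The experts within each group remain equal, so for $M\le k/2$ all retained experts belong to one group. The pruned model then outputs zero on an entire class, although the full model is perfect.

**The time must grow with $k$.** By (5) below, an expert's share of the total mass grows by a factor of at most $e^3$ per step. Starting from equal masses, conclusion (i) therefore requires $T\ge\frac13\log((1-\varepsilon)k/M)$.

**$M$ must grow polynomially in $1/\mu$.** In family (D), let $C=2$, let $x$ be uniform on $k$ inputs, and let $g_s$ equal $\mathbf 1_y$ on the $s$-th input and zero elsewhere. Uniform $\alpha$ gives $\gamma=1/k$ and $\nu=0$. With $\eta=1/(264k)$, the proof of Theorem 4.6 gives error at most $1/2$ for any $M$ for which Theorem 4.4(ii) holds. The error is also at least $1-M/k$. Hence $M\ge k/2=\Omega(\mu^{-1/2})$.

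**The change in router norm is not a valid score for token-choice softmax routing.** Suppose such routers are trained by SGD without decay. Adding a common vector $\lambda v$ to all pre-trained routers changes no gate and no gradient. It therefore leaves the displacements $d_s=w_s^{(T)}-w_s^{(0)}$ unchanged. For a unit vector $v$,
$$\|w_s^{(T)}+\lambda v\|-\|w_s^{(0)}+\lambda v\|\ \longrightarrow\ \pm\langle v,d_s\rangle\qquad(\lambda\to\pm\infty).$$
If the $d_s$ are distinct and $v$ is generic, the two limits rank the experts in opposite orders, although the two runs compute the same function at every step. This does not conflict with the theorems of Chowdhury et al. (2024), which concern expert-choice routing.

## 6 Conclusion

SGD with expert dropout and weight decay makes an MoE layer prunable on any data. The experts worth keeping are those of largest norm, and their number does not depend on the size of the layer. Our analysis uses one example per step, and its constants are far from practical. It remains open whether Theorem 4.4 holds with trained features when decay is applied to dropped experts too, or when the exact cross-entropy gradient is used, so that no step is quiet.

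## Appendix A. Preliminaries

Gradients are computed with the selected tokens held fixed and with $\mathrm{ReLU}'(0)=0$. Fix the input, the routing values, and an error vector with $\|e\|\le\sqrt2$. In all four families:

* **(P1)** $V_s(c\theta)=cV_s(\theta)$ for $c>0$, and $V_s=U_s=0$ if $e=0$.
* **(P2)** $\|\phi_s\|\le\frac12\|\theta\|^2$, $\ \|V_s\|\le\sqrt2\|\theta\|$, and $\|U_s\|\le\|\theta\|^2$.
* **(P3)** $\langle\theta,V_s\rangle=2\langle e,\phi_s\rangle$.

The statements about $U_s$ concern only family (A). Properties (P1) and (P3) hold because $\langle e,\phi_s\rangle$ is linear in $e$ and positively homogeneous of degree two in $\theta$.

For (P2) in families (A) and (B), the gates sum to at most one. Hence $\|\phi_s\|\le\|W_1\|\|W_2\|$, and the gradients in $W_1$ and $W_2$ have norms at most $\|e\|\|W_2\|$ and $\|e\|\|W_1\|$. In family (A), put $c_j=\langle e,W_2\mathrm{ReLU}(W_1^\top x^{(j)})\rangle$. Then
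$$U_s=\sum_jG_j\Big(c_j-\sum_iG_ic_i\Big)x^{(j)} .$$
A mean absolute deviation is at most the standard deviation, so $\|U_s\|\le\max_j|c_j|\le\|\theta\|^2$. Family (C) is treated like (B), with $w_s$ in place of $W_1$. In family (D), $V_s=\theta\langle e,g_s\rangle$.

By (3), $\eta\le1/4$ and $\mu\le1/8$. With (P2), this gives
$$e^{-2}a_s^{(t)}\le a_s^{(t+1)}\le e\,a_s^{(t)} .\tag{5}$$

## Appendix B. Proofs of Lemmas 4.1 and 4.2

**Proof of Lemma 4.1.** For an expert that is not dropped, (P2) and (P3) give
$$a_s^{(t+1)}\le(1-\mu)^2\big[(1+2\eta^2)a_s^{(t)}+4\eta\langle e_t,\phi_s\rangle\big].$$
By (3), $(1-\mu)^2(1+2\eta^2)\le1-\mu$. Summing over experts,
$$A_{t+1}\le A_t-\mu\sum_s\xi_{s,t}a_s^{(t)}+4\eta(1-\mu)^2\langle e_t,f_t\rangle .\tag{6}$$
For the hinge loss, $\langle e_t,f_t\rangle\le1$. For the cross-entropy loss,
$$\langle e_t,f_t\rangle=\log\frac{\pi_t(y_t)}{\pi_t(\hat y_t)}\le\log\frac1{\pi_t(\hat y_t)},\tag{7}$$
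and the right side has conditional mean at most $\log C$. Since $q\le1/2$, in both cases
$$\mathbb EA_{t+1}\le(1-\mu/2)\,\mathbb EA_t+4\eta\kappa .$$
Hence $\mathbb EA_t\le e^{-\mu t/2}A_0+8\eta\kappa/\mu$. The first term is at most $\eta/\mu$ when $t\ge t_0$. ∎

**Proof of Lemma 4.2.** Let the window start at $T_0$, and let $Z$ be its number of quiet steps. Sums and products below run over the window. By Markov's inequality, each of the following holds with probability at least $1-\delta$:
$$A_{T_0}\le\frac{\bar A}\delta,\qquad\prod_t\frac1{\pi_t(\hat y_t)}\le\frac{C^R}\delta,\qquad\exp\Big((1-e^{-1})\sum_t\pi_t(y_t)-Z\Big)\le\frac1\delta .$$
The first uses Lemma 4.1. For the second, each factor has conditional mean $C$. For the third, step $t$ is quiet with conditional probability $\pi_t(y_t)$, so the exponential is a supermartingale.

Summing (6) and using $A_{T_0+R}\ge0$ gives $-\sum_t\langle e_t,f_t\rangle\le A_{T_0}/\eta$. By the equality in (7) and the first two events,
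$$\sum_t\log\frac1{\pi_t(y_t)}\le R\log C+\log\frac1\delta+\frac{\bar A}{\eta\delta}\le R\Big(\log C+\frac1{20}\Big).$$
Here we used $\bar A/\eta\le9C/\mu$. The inequality of arithmetic and geometric means now gives $\sum_t\pi_t(y_t)\ge0.95R/C$. By the third event, $Z\ge0.6R/C-\log(1/\delta)\ge R/(2C)$. ∎

## Appendix C. Proof of Lemma 4.3

The proof uses two probabilistic lemmas from Appendix D. Condition on the history up to $T_0$.

**Step 1: fixing the feedback.** Let $\omega$ be one of the at most $Q^R$ possible sequences $(x_t,e_t)_{T_0\le t<T_1}$, and suppose it has at least $N$ quiet steps. Define the *replay* of expert $s$ under $\omega$ as follows. Start from the expert's state at $T_0$ and apply (2) with its own dropout variables and routing noise, taking $(x_t,e_t)$ from $\omega$.

For fixed $\omega$, the replays of different experts are independent. We do not condition on $\omega$ occurring. For the sequence that does occur, the replays coincide with the true trajectories.

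In the replay, set
$$X_s=\begin{cases}+\infty&\text{if }\sum_{t=T_0}^{T_1-1}a_s^{(t)}>\tau,\\ \log a_s^{(T_1)}&\text{otherwise,}\end{cases}$$
with $\log0=-\infty$. In Steps 2 and 3 we show that, for every real $u$,
$$\mathbb P(X_s\ge u)\le8\,\mathbb P(X_s\ge u+h)+1/K .\tag{8}$$
The router affects $\theta_s$ only through the routing values $z_t\in\mathbb R^n$. Hence $X_s$ is a function of the sequence $(\xi_{s,t},z_t)_t$.

**Step 2: a frozen router.** Let $\mathbb P_0$ be the law of this sequence when the router stays at $w_s^{(T_0)}$. Under $\mathbb P_0$, the routing values are independent of the dropout variables. Condition on the routing values, and on all dropout variables except those at the first $N$ quiet steps.

Change one of the remaining variables from $1$ to $0$. By (P1), this multiplies $\theta_s$ at all later times by $(1-\mu)^{-1}$. The cumulative mass does not decrease, so the new value of $X_s$ is at least the old value plus $\mu$. Lemma D.1 with $r=\lceil h/\mu\rceil$ gives
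$$\mathbb P_0(X_s\ge u)\le2\,\mathbb P_0(X_s\ge u+h)+e^{-\Lambda}.\tag{9}$$
This proves (8) when $\eta_r=0$.

**Step 3: a trained router.** Modify the replay so that the router is reset to $w_s^{(T_0)}$, and kept there, once the cumulative mass exceeds $\tau$. This does not change $X_s$. Let $\mathbb P_1$ be the resulting law of $(\xi_{s,t},z_t)_t$.

By (P2), the modified router stays within $\eta_r\tau$ of $w_s^{(T_0)}$. Given the past, $z_t$ is Gaussian with covariance $\rho^2I$ under both $\mathbb P_0$ and $\mathbb P_1$. The difference $m_t$ of the two means is determined by the past, and $\|m_t\|\le\sqrt n\,\eta_r\tau\le\rho\tau$. Therefore
$$\sum_t\|m_t\|^2/\rho^2\le R\tau^2=\frac1{8\Lambda}.$$
Under $\mathbb P_1$,
$$\log\frac{d\mathbb P_1}{d\mathbb P_0}=\sum_t\frac{\langle m_t,\zeta_t\rangle}\rho+\sum_t\frac{\|m_t\|^2}{2\rho^2}.$$
The first sum is a martingale that is sub-Gaussian with variance proxy $1/(8\Lambda)$. The second sum is at most $1/16$. So the likelihood ratio exceeds $2$ with $\mathbb P_1$-probability at most
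$$\exp\big(-4\Lambda(\log2-1/16)^2\big)\le e^{-\Lambda}.$$
Hence $\mathbb P_1(E)\le2\mathbb P_0(E)+e^{-\Lambda}$ for every event $E$. The same computation applies with the two laws exchanged. Combining both inequalities with (9),
$$\mathbb P_1(X_s\ge u)\le8\,\mathbb P_1(X_s\ge u+h)+7e^{-\Lambda},$$
which is (8).

**Step 4: all feedback sequences at once.** Let $X_{(j)}$ be the $j$-th largest of the $X_s$ with $s\in S$, and set $X_{(j)}=-\infty$ for $j>|S|$. By (8) and Lemma D.2, for each $\omega$ and $j$ the inequality
$$X_{(50j)}\le X_{(j)}-h\tag{10}$$
fails with probability at most $2e^{-j}$. Put $J_0=R\log Q+\log(4/\delta)$. Then $Q^R\sum_{j\ge J_0}2e^{-j}\le\delta$. So with probability at least $1-\delta$, (10) holds for all $j\ge J_0$ and all $\omega$ with at least $N$ quiet steps. In particular, it holds for the true trajectory whenever that has at least $N$ quiet steps.

**Step 5: summing the tail.** On the true trajectory, put
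$$J=\Big\lceil J_0+\frac2\tau\sum_{t=T_0}^{T_1-1}A_t\Big\rceil .$$
At most $J/2$ experts have $X_s=+\infty$. At least $J/2$ of the first $J$ order statistics are therefore less than $+\infty$, and their exponentials sum to at most $A_{T_1}$. Hence $e^{X_{(J)}}\le2A_{T_1}/J$.

Let $S'$ consist of the $50J$ experts with the largest $X_s$, or all of $S$ if it is smaller. Group the remaining ranks into the intervals $(50^iJ,50^{i+1}J]$ for $i\ge1$. Repeated use of (10) gives
$$\sum_{s\in S\setminus S'}a_s^{(T_1)}\le\sum_{i\ge1}50^{i+1}J\,e^{-ih}\,\frac{2A_{T_1}}J\le10^4e^{-h}A_{T_1}=\varepsilon A_{T_1}.\qquad∎$$

## Appendix D. Lemmas Used to Prove Lemma 4.3

**Lemma D.1.** *Let $\xi\in\{0,1\}^N$ have independent coordinates, each equal to $0$ with probability $q\le1/2$. Let $r\ge1$ be an integer, let $\Lambda\ge1$, and suppose $qN\ge100\Lambda r^2$. Let $F:\{0,1\}^N\to[-\infty,\infty]$ satisfy $F(\xi')\ge F(\xi)+\mu$ whenever $\xi'$ is obtained from $\xi$ by changing a $1$ to a $0$. Then, for all real $u$,*
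$$\mathbb P(F\ge u)\le2\,\mathbb P(F\ge u+r\mu)+e^{-\Lambda}.$$
*The same holds if the hypothesis on $F$ concerns changing a $0$ to a $1$.*

*Proof.* Let $Z$ be the number of zeros. Put $b=\sqrt{3qN\Lambda}$ and $\beta=(b+r)/(qN)$. Then $r\beta\le\sqrt3/10+1/100<0.19$. By Chernoff's bound, each of the events $Z>qN+b$ and $Z<qN-b$ has probability at most $e^{-\Lambda}$.

When $Z\le qN+b$, change $r$ uniformly chosen ones to zeros. This raises $F$ by at least $r\mu$. For $j\le qN+b$, the probability of producing a given vector with $j+r$ zeros is $\mathbb P(Z=j)/\binom N{j+r}$. Its ratio to the original probability of that vector is
$$\frac{\mathbb P(Z=j)}{\mathbb P(Z=j+r)}=\prod_{i=j}^{j+r-1}\frac{(i+1)(1-q)}{(N-i)q}\le\Big(\frac{1+\beta}{1-\beta}\Big)^r\le e^{3\beta r}<2 .$$
Hence $\mathbb P(F\ge u,\ Z\le qN+b)\le2\,\mathbb P(F\ge u+r\mu)$, which proves the first claim.

For the second, change $r$ uniformly chosen zeros to ones when $Z\ge qN-b$. For $j\ge qN-b$, the ratio is now
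$$\frac{\mathbb P(Z=j)}{\mathbb P(Z=j-r)}=\prod_{i=j-r+1}^{j}\frac{(N-i+1)q}{i(1-q)},$$
and it obeys the same bound. ∎

**Lemma D.2.** *Consider at most $K$ independent variables $X_s\in[-\infty,\infty]$, each satisfying (8) for all real $u$. For every integer $j\ge1$, inequality (10) holds with probability at least $1-2e^{-j}$.*

*Proof.* We use two Chernoff bounds for a sum $Y$ of independent indicators:

* If $\mathbb EY\ge4j$, then $\mathbb P(Y<j)\le e^{-9j/8}\le e^{-j}$.
* If $\mathbb EY\le33j$, then $\mathbb P(Y\ge50j)\le e^{17j}(33/50)^{50j}\le e^{-j}$.

Let $p(u)=\sum_s\mathbb P(X_s\ge u)$. This function is nonincreasing and left-continuous. By (8), $p(u)\le8p(u+h)+1$. Let $u^*=\sup\{u\in\mathbb R:p(u)\ge33j\}$.

Suppose $u^*$ is finite. Then $p(u^*)\ge33j$, so $p(u^*+h)\ge4j$. Also $\sum_s\mathbb P(X_s>u^*)\le33j$. By the two Chernoff bounds, $X_{(j)}\ge u^*+h$ and $X_{(50j)}\le u^*$, except with probability $2e^{-j}$.

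If $u^*=+\infty$, then $\sum_s\mathbb P(X_s=+\infty)\ge33j$, so $X_{(j)}=+\infty$ except with probability $e^{-j}$. If the set defining $u^*$ is empty, then $\sum_s\mathbb P(X_s>-\infty)\le33j$, so $X_{(50j)}=-\infty$ except with probability $e^{-j}$. In both cases (10) holds. ∎

## Appendix E. Proofs of Theorem 4.4 and Corollary 4.5

**The rounds.** Put $L_i=L^{4^i}$. Let $I\ge1$ be the least integer with $L_{I-1}\ge\log(7k)$. Either $I=1$ and $L_I=L^4$, or $L_I=L_{I-2}^{16}<\log^{16}(7k)$. Thus $\sum_{i\le I}L_i\le2L_I\le D$.

Divide the steps just before time $T$ into consecutive rounds of lengths $L_I,L_{I-1},\dots,L_0$, in that order. Round $0$ ends at $T$, and all rounds start at time $t_0$ or later. Apply Lemma 4.3 to round $i$ with
$$\delta_i=\delta/2^{i+4},\qquad\varepsilon_0=\varepsilon/2,\qquad\varepsilon_i=e^{-7L_{i-1}}\quad(i\ge1).$$
In round $I$, the candidates are all $K=k$ experts. In round $i<I$, they are the survivors $S'$ of round $i+1$, with $K=L_{i+1}^3$. If the previous round failed or left more survivors than this, use the empty set. We show that this does not happen on the good event below.

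Write $h_i,\Lambda_i,N_i$ for the quantities in Lemma 4.3. From (4),
$$L_i\ge2^iL\ge10^6\cdot2^i\,\frac C{q\mu^2\delta}.\tag{11}$$

**Each round needs at most $L_i/(4C)$ quiet steps.** For $i=0$, we have $\Lambda_0=\log(7L^{12})\le13\log L$ and $\lceil h_0/\mu\rceil\le1.1h_0/\mu$. By (4),
$$N_0\le\frac{1600\,h_0^2\log L}{q\mu^2}\le\frac L{4C}.$$
For $i\ge1$, we have $h_i\le8L_{i-1}$ and $\Lambda_i\le L_{i-1}$. The latter holds for $i=I$ by the choice of $I$, and for $i<I$ because $\Lambda_i=\log(7L_{i-1}^{48})$. By (11),
$$N_i\le\frac{8101\,L_{i-1}^3}{q\mu^2}\le\frac{L_{i-1}^4}{4C}=\frac{L_i}{4C}.$$

**Each round has that many quiet steps.** For the cross-entropy loss, this follows from Lemma 4.2 and (11), except with probability $3\delta_i$. For the hinge loss, assume (F). It gives the claim directly for round $0$. For $i\ge1$, at most $2L_{i-1}$ steps follow round $i$. So that round has at least $L_i/(2C)-2L_{i-1}\ge L_i/(4C)$ quiet steps.

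**The good event.** In addition to the quiet-step counts, we require the following:

* The conclusion of Lemma 4.3 holds in each round $i$.
* The sum of $A_t$ over each round $i$ is at most $L_i\bar A/\delta_i$.
* $A_T\le4\bar A/\delta$.

By Lemma 4.1 and Markov's inequality, the total failure probability is at most $\sum_i5\delta_i+\delta/4<\delta$.

**The number of survivors.** On the good event, round $i$ leaves at most
$$50\Big\lceil L_i\log C+\log\frac4{\delta_i}+2\sqrt{8\Lambda_iL_i}\;\frac{L_i\bar A}{\delta_i}\Big\rceil$$
survivors. Each of $\log C$, $\log(4/\delta_i)$ and $\Lambda_i$ is at most $L_i$. By (11), $\bar A/\delta_i\le10^{-4}L_i$. So the count is at most $L_i^3$, as the next round requires. After round $0$, at most $L^3$ experts survive. If $\eta_r=0$, the last term is absent and at most $100L\log C$ survive. In both cases there are at most $M$.

**The discarded mass.** When round $i$ ends, the experts discarded in it hold at most an $\varepsilon_i$ share of the total mass. By (5), this share grows by a factor of at most $e^3$ per step. For $i\ge1$, it is therefore at most $e^{6L_{i-1}}\varepsilon_i=e^{-L_{i-1}}$ at time $T$. The total discarded share at time $T$ is at most
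$$\frac\varepsilon2+\sum_{i\ge1}e^{-L_{i-1}}\le\frac\varepsilon2+2e^{-L}\le\varepsilon .$$
Keeping the $M$ heaviest experts discards no more than this, which proves (i). By (P2), the output changes by at most $\varepsilon A_T/2\le2\varepsilon\bar A/\delta$, which proves (ii).

For (iii), let $P$ be the set of experts outside the $M$ of largest router norm. Among sets of its size, $P$ minimizes $\sum\|w_s\|^2$. So (i) gives $\sum_{s\in P}\|w_s\|^2\le\varepsilon A_T$. By Cauchy–Schwarz,
$$\sum_{s\in P}\|\phi_s\|\le\sum_{s\in P}\|w_s\|\,\|W_2^{(s)}\|\le\sqrt\varepsilon\,A_T\le4\sqrt\varepsilon\,\bar A/\delta .\qquad∎$$

**Proof of Corollary 4.5.** Property (P1) and the bound on $V_s$ remain true with a separate error for each token, so (5) holds. The tokens and errors at one step take at most $Q=2^b$ values, and $\eta_r=0$. The proof of Lemma 4.3 then uses only (P1) and the independence of the dropout variables, so it applies.

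Run the rounds above under (F). No bound on $A_t$ is needed, since $\tau=\infty$. Round $i$ leaves at most $50\lceil L_ib+\log(4/\delta_i)\rceil\le L_i^3$ survivors, and round $0$ leaves at most $100Lb$. The discarded share is bounded as before. ∎

## Appendix F. Proof of Theorem 4.6

**Few steps have nonzero error.** By (P2), $\|\psi_{s,t}\|\le1$. For an expert that is not dropped, project the update on $\theta_s^{(t)}$ and use (P3):
$$\|\theta_s^{(t+1)}\|\ge(1-\mu)\big(1+\eta\langle e_t,\psi_{s,t}\rangle\big)\|\theta_s^{(t)}\| .$$
We have $\log(1-\mu)\ge-2\mu$, and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. Since $2\eta^2=\mu$, every expert, dropped or not, satisfies
$$\log\|\theta_s^{(t+1)}\|-\log\|\theta_s^{(t)}\|\ge\eta\langle e_t,\psi_{s,t}\rangle-3\mu-\sqrt2\,\eta(1-\xi_{s,t}).\tag{12}$$
Let $B_t$ be the event that the margin condition fails at step $t$. Since $\gamma+\sqrt2\le3$,
$$\Big\langle e_t,\sum_s\alpha_s\psi_{s,t}\Big\rangle\ge\gamma\,\mathbb 1[e_t\ne0]-3\cdot\mathbb 1[B_t].$$
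Average (12) with weights $\alpha$, sum over $t<T$, and take expectations. Lemma 4.1 and Jensen's inequality give $\mathbb E\log\|\theta_s^{(T)}\|\le\frac12\log(A_0+\bar A)$. Therefore
$$\eta\gamma\sum_{t<T}\mathbb P(e_t\ne0)\le\frac12\log\frac{A_0+\bar A}{a_{\min}}+T\big(3\eta\nu+6\eta^2+\sqrt2\,\eta^3\big)\le T\eta\,(7\eta+3\nu).$$
For $t$ uniform on the second half of the run, it follows that $\mathbb P(e_t\ne0)\le2(7\eta+3\nu)/\gamma$.

**From training steps to test error.** The example $(x_t,y_t)$ and its routing noise are independent of the weights at time $t$, so they serve as a test example. By Theorem 4.4(ii), $\|\hat f^{(t;M)}(x_t)-f^{(t)}(x_t)\|\le1/4$, except with probability $\eta$.

By (P2) and Lemma 4.1, $\mathbb E\|f^{(t)}(x_t)-f_t\|\le q\bar A/2$. So this distance is at most $1/4$, except with probability $2q\bar A=9\kappa\eta$.

Suppose both distances are at most $1/4$ and the pruned model errs on $x_t$. Then some $c\ne y_t$ has $f_{t,c}\ge f_{t,y_t}-1/\sqrt2$, so $1-\pi_t(y_t)\ge1/4$. This event is determined before $\hat y_t$ is drawn. Its probability is therefore at most $4\,\mathbb P(e_t\ne0)$. The expected test error is at most
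$$\frac{8(7\eta+3\nu)}\gamma+\eta+9\kappa\eta\le\frac{66\kappa\eta+24\nu}\gamma .\qquad∎$$

## Appendix G. Proof of Theorem 4.7

Decaying the dropped experts preserves (5) and (6), so Lemma 4.1 still holds.

**A variant of Lemma 4.3.** We replace the hypothesis on quiet steps by $R\ge2N/\mu$, and the bound on the discarded mass by $\varepsilon(A_{T_0}+A_{T_1})$.

Fix a feedback sequence $\omega$, and put $c_{s,t}=\log(1+\eta\langle e_t,g_s(x_t)\rangle)\le1/2$. These numbers are determined by $\omega$. In the replay,
$$\log a_s^{(T_1)}=\log a_s^{(T_0)}+2R\log(1-\mu)+2\sum_t\xi_{s,t}c_{s,t}.$$
Call step $t$ *useful* for expert $s$ if $c_{s,t}\ge\mu/2$.

If an expert has fewer than $N$ useful steps, its log-mass changes by at most $-2\mu R+\mu R+N\le-N\le-h$. Such experts have total mass at most $\varepsilon A_{T_0}$ at time $T_1$.

If an expert has at least $N$ useful steps, changing $\xi_{s,t}$ from $0$ to $1$ at any of them raises its final log-mass by at least $\mu$. Condition on the dropout variables outside its first $N$ useful steps. The second case of Lemma D.1 then gives (8). The set of these experts is determined by $\omega$, so Steps 4 and 5 of Appendix C apply to it. This proves the variant.

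**The rounds.** Use the rounds of Appendix E. The extra factor $1/\mu$ in (4) improves the bounds there to $N_i\le\mu L_i/(4C)$, so $L_i\ge2N_i/\mu$. With probability at least $1-\sum_i3\delta_i\ge1-\delta$, the variant holds in every round $i$, and the total mass at both ends of that round is at most $\bar A/\delta_i$. The survivor counts are unchanged.

Round $0$ discards mass at most $16\varepsilon\bar A/\delta$. By (5), the experts discarded in round $i\ge1$ have mass at most
$$e^{2L_{i-1}}\,\varepsilon_i\,\frac{2\bar A}{\delta_i}\le e^{-L_{i-1}}\,\frac{\bar A}\delta$$
at time $T$. The total is at most $17\varepsilon\bar A/\delta$. Keeping the $M$ heaviest experts discards no more than this, and by (P2) the output changes by at most half of it. ∎
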